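# Short Proofs of the Local and Mixing-Based Guarantees for Gaussian Graphical Model Selection from Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a Gaussian graphical model can be recovered from one trajectory of Glauber dynamics. Tirukkonda, Rayas and Dasarathy gave guarantees for two procedures that do so: a local edge test (LET-GL) and a burn-in/thinning reduction (BTR-GL). We give short proofs of both guarantees, for the same algorithms and at the stated rates. The first follows from one exponential moment over a single time window, together with Markov's inequality. The second follows from the exact Gaussian law of the chain given its update schedule, together with Pinsker's inequality. That argument also gives an explicit total-variation bound for every Gaussian target and every starting point.

## 1 Introduction

A Gaussian graphical model records the conditional dependences of a Gaussian vector in a graph, and structure learning asks for that graph given data. When the data come from Glauber dynamics, consecutive observations differ in only one coordinate, so guarantees for independent samples do not apply directly. The main result of Tirukkonda, Rayas and Dasarathy [1] is that recovery remains possible under a Dobrushin condition. It consists of two theorems, one for each of their algorithms. We reprove both by fixing the update schedule and then computing with Gaussians.

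**LET-GL: one exponential moment.** Theorem 1 of [1] says that the local test succeeds after time of order $d^3\log^5(p/\delta)/\beta_{\min}^5$. Its proof conditions on the whole trajectory being bounded. It then estimates the mean, range and variance of the statistic, and applies a Bernstein inequality to three sub- or supermartingales. We replace these steps by a single estimate for one window, Lemma 3.

**BTR-GL: a direct comparison of Gaussians.** Theorem 2 of [1] says that the reduction succeeds after $O\big(dp\,\mathrm{polylog}/(\kappa^2(1-r))\big)$ updates. Its core is a total-variation mixing bound. The proof of that bound combines a Wasserstein contraction theorem [6], Kantorovich–Rubinstein duality, a coupon-collector estimate, a shift of the noise at last update times, and approximate Lipschitz smoothing. We use none of these. In whitened coordinates, and given the schedule, the chain started at $z$ has law $\mathcal N(Az,I-AA^\top)$, where $A$ is a product of random orthogonal projections. It suffices to show that $A$ is small, which is Pythagoras' theorem.

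**What is assumed.** No lemma of [1] is used without proof. We rely on standard Gaussian formulas and Pinsker's inequality. As in [1], the i.i.d. guarantee of the base learner is an input to Theorem 2. Remarks 1–3 compare our constants with those of [1] and explain how its threshold must be read.

## 2 Preliminaries & Problem Statement

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $p\ge2$ and $1\le d\le p$.

### 2.1 Gaussian Graphical Models

Let $\pi=\mathcal N(0,\Sigma)$ on $\mathbb R^p$, with precision matrix $\Theta=\Sigma^{-1}$. Its graph $G=([p],E)$ joins $i\ne j$ exactly when $\Theta_{ij}\neq0$, and $N(i)$ denotes the set of neighbors of $i$. Put

$$
\beta_{ij}=-\frac{\Theta_{ij}}{\Theta_{ii}}\quad(j\ne i),\qquad
r=\max_i\sum_{j\ne i}|\beta_{ij}|,\qquad
\kappa=\min_{\{i,j\}\in E}\frac{|\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le1 .
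$$

Let $D$ be the diagonal part of $\Theta$. We write $\lambda>0$ for the smallest eigenvalue of $\Theta^{1/2}D^{-1}\Theta^{1/2}$, or equivalently of the similar matrix $D^{-1}\Theta$.

### 2.2 Glauber Dynamics & The Data Model

Each vertex has an independent rate-one Poisson clock. If the $n$-th ring is at vertex $I^{(n)}=i$, then coordinate $i$ is replaced by $\sum_{j\in N(i)}\beta_{ij}X_j$ plus fresh $\mathcal N(0,1/\Theta_{ii})$ noise. Thus

$$
X^{(n)}=M_iX^{(n-1)}+\Theta_{ii}^{-1/2}\xi^{(n)}e_i,\qquad M_i=I-\frac{e_ie_i^\top\Theta}{\Theta_{ii}}. \tag{1}
$$

The *schedule* is the list of ring times and ringing vertices. The $\xi^{(n)}$ are i.i.d. standard normal and independent of the schedule. The chain starts at $X^{(0)}=x$, and $Y^{(t)}$ denotes its state at continuous time $t$. An independent random start is handled by conditioning on it.

An update at any fixed vertex resamples from a conditional law of $\pi$, so it preserves $\pi$. This determines the law of the chain along a fixed schedule.

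**Lemma 1 (Law given the schedule).** *Let $\Phi_n=M_{I^{(n)}}\cdots M_{I^{(1)}}$. Given the schedule,*

$$
X^{(n)}\sim\mathcal N\big(\Phi_nx,\ \Sigma-\Phi_n\Sigma\Phi_n^\top\big).
$$

### 2.3 Transition kernel and total variation

We write $K^n(x,\cdot)$ for the unconditional law of $X^{(n)}$, and $\|\mu-\nu\|_{\rm TV}=\sup_S|\mu(S)-\nu(S)|$. Pinsker's inequality states that $\|\mu-\nu\|_{\rm TV}^2\le\frac12D_{\rm KL}(\mu\|\nu)$.

### 2.4 The Structure Learning Problem

The learner sees the states and the schedule up to time $T$, or sees the first $n$ states. It must output $E$ with probability at least $1-\delta$.

## 3 Related Work

**Graphical Model Selection from i.i.d. Data.** The base learner in [1] is DICE, due to Misra, Vuffray and Lokhov [5]. Its guarantee is stated in Section 5.3.

**Graphical Model Selection from Dynamics.** Testing an edge on short windows with a quiet neighborhood goes back to Bresler, Gamarnik and Shah [2]. The pattern $i,i,j,i$, whose second update erases the noise of the first, is due to [1] and to Shen, Wu, Majid and Moitra [3]. Tirukkonda and Dasarathy [4] later reached the optimal dependence $\kappa^{-2}$ without mixing assumptions. They use self-normalized martingale bounds, combined with spectral control of a design matrix or with a peeling argument.

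The estimators of [3, 4] differ from those considered here, and we know of no analysis of LET-GL or BTR-GL outside [1]. Our Lemma 3 shares with [4] the use of the fresh noise at $j$. It also uses the basic exponential identity behind self-normalized bounds [7].

**Mixing-Time Bounds for High-Dimensional Gibbs Samplers.** The ingredients of our mixing bound are known. For deterministic scans, the covariance identity of Lemma 1 appears in Roberts and Sahu [8]. For the lattice free field, Ganguly and Gheissari [9] condition on the clocks, and their Remark 1.6 suggests comparing the resulting Gaussian laws directly. Bristiel [10] studies the mixing profile of that model through the conditional mean and covariance.

The contraction of random projections is the randomized Kaczmarz estimate of Strohmer and Vershynin [11]; see Leventhal and Lewis [12] for its coordinate-descent form. Bou-Rabee, Eberle and Oberdörster [13] apply such estimates to Hit-and-Run with Gaussian targets and obtain mixing bounds by coupling. Amit [14] computed the spectral gap of the random-scan Gaussian sampler. Ascolani, Lavenant and Zanella [15] prove contraction of relative entropy. From a point start, however, $D_{\rm KL}(K^n(x,\cdot)\|\pi)$ is infinite for every $n$. We avoid this by applying Pinsker's inequality before averaging over schedules.

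## 4 LET-GL: Local Edge Testing for Graph Learning

### 4.1 Intuition

Suppose that a window shows the pattern $i,i,j,i$ and no other neighbor of $i$ moves. The increments then satisfy $\Delta_i=\beta_{ij}\Delta_j+\eta$, with $\eta$ Gaussian and independent of $\Delta_j$. When $\eta$ is integrated out of an exponential moment of $\Delta_i\Delta_j$, signal and noise both appear as multiples of $\Delta_j^2$. One calculation therefore gives both separation and concentration.

### 4.2 The LET-GL Algorithm

Cut $[0,T]$ into $k_{\max}=\lfloor T/\tau\rfloor$ windows $[(k-1)\tau,k\tau)$, and cut each window into quarters $W_1,\dots,W_4$. For an ordered pair $i\neq j$, let $U^k_{ij}$ be the event that in window $k$:

- in each of $W_1,W_2,W_4$, vertex $i$ is updated at least once and $j$ is not updated;
- in $W_3$, vertex $j$ is updated at least once and $i$ is not updated.

By independence of the clocks and of their increments,

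$$
\mathbb P[U_{ij}^k]=q:=\big[(1-e^{-\tau/4})e^{-\tau/4}\big]^4 .
$$

Let $\Delta_i^k$ be the change in $Y_i$ from the end of $W_1$ to the end of $W_4$. Let $\Delta_j^k$ be the change in $Y_j$ from the start of $W_1$ to the end of $W_3$. The test statistic is

$$
T_{ij}=\frac1{k_{\max}}\sum_{k=1}^{k_{\max}}T_{ij}^k,\qquad T_{ij}^k=\mathbf 1_{U_{ij}^k}\,\Delta_i^k\Delta_j^k .
$$

For a constant $C_1$, a horizon $T_{\max}$ and the variance bound $\sigma_{\max}^2$ below, put

$$
L=\log(p/\delta),\qquad y=C_1\sigma_{\max}\sqrt L,\qquad
B_\delta=\big\{\|Y^{(t)}\|_\infty\le y\text{ for all }t\le T_{\max}\big\}.
$$

**Algorithm 1 (LET-GL [1]).** If $B_\delta$ fails, return no edges. Otherwise return the pairs with $|T_{ij}|\ge\rho$.

We show that $B_\delta$ holds and that every ordered pair is classified correctly. It therefore does not matter which orientation of a pair is tested, or whether boundedness is checked only up to time $T$.

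### 4.3 Performance guarantees

**Assumption 1 (Edge strength).** $|\beta_{ij}|\ge\beta_{\min}$ whenever $\{i,j\}\in E$, where $0<\beta_{\min}\le1$.

**Assumption 2 (Bounded variance).** $\sigma_{\min}^2\le1/\Theta_{ii}\le\Sigma_{ii}\le\sigma_{\max}^2$ for all $i$. The middle inequality always holds.

**Assumption 3 (Bounded degree and contraction).** All degrees are at most $d$, and $r<1$.

These follow from the assumptions of [1], which require $d\max_{i\ne j}|\beta_{ij}|<1$. As in [1], the horizon is polynomial and the start is bounded. That is, for constants $c,c_0\ge0$,

$$
T_{\max}\le p^c,\qquad \|x\|_\infty\le c_0\sigma_{\max}\sqrt L,\qquad\text{and we take } C_1\ge c_0+\sqrt{2c+4}. \tag{2}
$$

The bound on $x$ is what [1] obtains from "sufficiently large $p$".

**Theorem 1.** *Suppose that Assumptions 1–3 and (2) hold, and let $\delta\in(0,1/2)$. If*

$$
0<\tau d\le\frac{\beta_{\min}\sigma_{\min}^2}{256\,y^2},\qquad
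\rho=32\,y^2q\tau d,\qquad
T_{\max}\ge T\ge\frac{192}{d^2\tau^5}, \tag{3}
$$

*then LET-GL returns $E$ with probability at least $1-\delta$. In particular, this holds when*

$$
\tau=d^{-1}\Big[\frac{C_3L}{\sigma_{\min}\beta_{\min}}+1\Big]^{-1},\qquad
\rho=C_4\tau L,\qquad
T_{\max}\ge T\ge\frac{C_2\,d^3L^5}{(\beta_{\min}\sigma_{\min})^5}, \tag{4}
$$

*where $C_3\ge256\,C_1^2\sigma_{\max}^2/\sigma_{\min}$, $C_2=192(2C_3)^5$ and $C_4=32\,C_1^2\sigma_{\max}^2\,qd$.*

**Remark 1 (The threshold).** Statement (4) is Theorem 1 of [1]. The factor $qd$ in $C_4$ is not displayed in that theorem, but it is present in its proof, which takes $\rho=6y^2q\tau d$. One cannot take $C_4$ independent of $p$. In that case Markov's inequality would give $\mathbb P[B_\delta,\ |T_{ij}|\ge\rho]\le4y^2q/\rho=O(\tau^3)$, which tends to zero as $p\to\infty$ even for an edge.

**Remark 2 (The constants).** The proof in [1] bounds $1/\Theta_{jj}$ below by $\sigma_{\min}$, whereas Assumption 2 gives $\sigma_{\min}^2$. This accounts for the $\sigma_{\min}$ in $C_3$. When $\sigma_{\min}\ge1$, so that the bound used in [1] is justified, we may take $C_3=256\,C_1^2\sigma_{\max}^2$. Unlike the constants of [1], ours do not depend on the contraction gap.

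**Remark 3 (Conditioning and logarithms).** The argument of [1] works under $\mathbb P[\,\cdot\mid B_\delta]$, where the noises are no longer independent Gaussians. Its last estimate is also of order $y^{10}L\asymp L^6$. Our proof never conditions on $B_\delta$, and it gives the stated power $L^5$.

*Proof Strategy.* Two lemmas suffice. The first shows that the boundedness check is passed.

**Lemma 2 (Event $B_\delta$).** *Under the hypotheses of Theorem 1, $\mathbb P[B_\delta^c]\le\delta/2$.*

For the second, fix an ordered pair $(i,j)$. Let $\mathcal F_k$ be generated by the schedule and the noise in the first $k$ windows, and set

$$
B^k=\{|\Delta_i^k|\le2y,\ |\Delta_j^k|\le2y\},\qquad
\gamma=\frac{\tau d}{\sigma_{\max}^2},\qquad a=8\gamma y^2\tau d .
$$

**Lemma 3 (One window).** *Under the hypotheses of Theorem 1, with $\tau$ as in (3),*

$$
\mathbb E\big[\mathbf 1_{B^k}\,e^{\gamma sT_{ij}^k}\,\big|\,\mathcal F_{k-1}\big]\le
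\begin{cases}
1+2qa&\text{if }\{i,j\}\notin E\text{ and }s=\pm1,\\
1-6qa&\text{if }\{i,j\}\in E\text{ and }s=-\operatorname{sign}\beta_{ij}.
\end{cases}
$$

Appendix A.1 multiplies these bounds over the windows and applies Markov's inequality. The lemmas are proved in Appendix B.

## 5 BTR-GL: Burn-in/Thinning Reduction for Graph Learning

### 5.1 Intuition

By Lemma 1, the same matrix $\Phi_n$ controls both the bias of the mean and the deficit of the covariance. Once it is small, the conditional law is close to $\pi$ in total variation. Schedules that miss a coordinate need no separate treatment, since they are among those for which $\Phi_n$ is not small.

### 5.2 Algorithm

**Algorithm 2 (BTR-GL [1]).** Given integers $\mathfrak b,\mathfrak t,m$ and an i.i.d. learner $\mathcal A$, return

$$
\mathcal A\big(X^{(\mathfrak b)},X^{(\mathfrak b+\mathfrak t)},\dots,X^{(\mathfrak b+(m-1)\mathfrak t)}\big).
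$$

This uses a trajectory of $n=\mathfrak b+(m-1)\mathfrak t+1$ states.

### 5.3 Performance guarantee

By [5, Theorem 1], DICE recovers a graph of maximum degree $d$ from $m$ independent samples of $\pi$, with error probability at most $\delta/2$, whenever

$$
m>2d+\frac{192}{\kappa^2}\,d\log p+\frac{64}{\kappa^2}\log\frac{8d}{\delta}.
$$

For DICE we take the least such $m$. It satisfies $m\le C_{\rm D}\,d\log(p/\delta)/\kappa^2$ for a universal constant $C_{\rm D}\ge1$.

**Theorem 2 (Sample complexity of BTR-GL).** *Let $\Theta\succ0$, $x\in\mathbb R^p$ and $\delta\in(0,1)$. Suppose that $\mathcal A$ errs with probability at most $\delta/2$ on $m$ independent samples of $\pi$. Then BTR-GL errs with probability at most $\delta$ whenever*

$$
\mathfrak b,\mathfrak t\ \ge\ \frac p\lambda\,\log\frac{4m^2(x^\top\Theta x+3p)}{\delta^2}. \tag{5}
$$

*In particular, under Assumptions 1–3 and with $\mathcal A=\mathrm{DICE}$, it suffices that*

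$$
\mathfrak b,\mathfrak t\ \ge\ C_{x,\Theta,\mathcal A}\,\frac{p}{1-r}\log R,\qquad
R=\frac{d\log(p/\delta)\,p^{3/2}\sqrt{\log p}}{\kappa^2\delta}, \tag{6}
$$

*where $C_{x,\Theta,\mathcal A}$ depends only on $\|x\|_\infty/\sigma_{\min}$. For the least such $\mathfrak b$ and $\mathfrak t$,*

$$
n=O\Big(\frac{d\log(p/\delta)\,p}{\kappa^2(1-r)}\log R\Big).
$$

**Remark 4.** The second half of this statement is Theorem 2 of [1]. The first half allows any base learner and needs no Dobrushin condition.

*Proof Strategy.* As in [1], a telescoping argument reduces the theorem to a mixing bound. We give that reduction in Appendix A.2. The simplification lies in the mixing bound itself.

**Lemma 4 (Total variation mixing bound).** *For every $\Theta\succ0$, $x\in\mathbb R^p$ and $n\ge0$,*

$$
\|K^n(x,\cdot)-\pi\|_{\rm TV}\le\sqrt{x^\top\Theta x+2p}\;e^{-\lambda n/(2p)} .
$$

## 6 Discussion

The two proofs show how little of the Dobrushin condition is used. For LET-GL it only keeps the conditional mean of the chain from growing in the maximum norm. When $x=0$ that mean vanishes, and Theorem 1 holds with no condition on $r$. For BTR-GL the condition only bounds $\lambda$ from below and $x^\top\Theta x$ from above.

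We have not revisited the lower bound of [1], which is a separate application of Fano's inequality. Nor do we improve the polynomial rates of the two algorithms; better rates are available for other estimators [4].

## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 1

Assume (3) and fix $(i,j)$. Since $T\le T_{\max}$, the event $B_\delta$ is contained in every $B^k$. For $s=\pm1$ and any real $v$, Markov's inequality therefore gives

$$
\mathbb P[B_\delta,\ sT_{ij}\ge v]\le e^{-\gamma vk_{\max}}\;\mathbb E\prod_{k=1}^{k_{\max}}\mathbf 1_{B^k}e^{\gamma sT_{ij}^k}.
$$

The $k$-th factor is nonnegative and $\mathcal F_k$-measurable, so Lemma 3 bounds the expectation by successive conditioning. We use $1+u\le e^u$ and $\gamma\rho=4qa$.

**Case 1: $\{i,j\}\in E$.** An error implies $sT_{ij}\ge-\rho$ for $s=-\operatorname{sign}\beta_{ij}$. Jointly with $B_\delta$, this has probability at most $e^{(4-6)qak_{\max}}$.

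**Case 2: $\{i,j\}\notin E$.** An error implies $sT_{ij}\ge\rho$ for one of the two signs. Jointly with $B_\delta$, this has probability at most $2e^{(-4+2)qak_{\max}}$.

It remains to bound the exponent. Since $y\ge\sigma_{\max}\sqrt L\ge\sigma_{\max}$, condition (3) gives $\tau\le\tau d\le1/256$ and $T\ge\tau$. Using $1-e^{-u}\ge ue^{-u}$, we obtain

$$
q\ge(\tau/4)^4e^{-2\tau}\ge\frac{\tau^4}{512},\qquad
a\ge8L\tau^2d^2,\qquad k_{\max}\ge\frac{T}{2\tau}.
$$

Hence $2qak_{\max}\ge LTd^2\tau^5/64\ge3L$. By Lemma 2 and a union bound over ordered pairs, the failure probability is at most

$$
\frac\delta2+2p^2e^{-3L}=\frac\delta2+\frac{2\delta^3}{p}\le\delta .
$$

Finally, we check that (4) implies (3). Put $H=C_3L/(\sigma_{\min}\beta_{\min})$, so that $H\ge256y^2/(\beta_{\min}\sigma_{\min}^2)\ge1$. Then $\tau d=1/(H+1)$ satisfies the first condition of (3), and the two formulas for $\rho$ agree. Also

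$$
\frac{192}{d^2\tau^5}=192\,d^3(H+1)^5\le192\,d^3(2H)^5=\frac{C_2\,d^3L^5}{(\beta_{\min}\sigma_{\min})^5}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

Let $\mu_\ell$ be the joint law of the first $\ell$ retained states. For a law $\nu$ on $\ell$-tuples, let $\nu\otimes K^{\mathfrak t}$ be the law obtained by appending a $K^{\mathfrak t}$-step from the last entry. This operation does not increase total variation, and $\mu_{\ell+1}=\mu_\ell\otimes K^{\mathfrak t}$. The triangle inequality through $\pi^{\otimes\ell}\otimes K^{\mathfrak t}$ gives

$$
\|\mu_{\ell+1}-\pi^{\otimes(\ell+1)}\|_{\rm TV}\le\|\mu_\ell-\pi^{\otimes\ell}\|_{\rm TV}+\int\|K^{\mathfrak t}(w,\cdot)-\pi\|_{\rm TV}\,\pi(dw).
$$

Since $\int w^\top\Theta w\,\pi(dw)=p$, Lemma 4 and Jensen's inequality bound the integral by $\sqrt{3p}\,e^{-\lambda\mathfrak t/(2p)}$. Lemma 4 also applies to $\mu_1=K^{\mathfrak b}(x,\cdot)$. Under (5), therefore,

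$$
\|\mu_m-\pi^{\otimes m}\|_{\rm TV}\le m\sqrt{x^\top\Theta x+3p}\;e^{-\lambda\min(\mathfrak b,\mathfrak t)/(2p)}\le\delta/2 .
$$

The set of inputs on which $\mathcal A$ errs has $\pi^{\otimes m}$-measure at most $\delta/2$. It thus has $\mu_m$-measure at most $\delta$, which proves the first half.

For the second half, $D^{-1}\Theta$ has unit diagonal and off-diagonal entries $-\beta_{ij}$. Gershgorin's theorem gives $\lambda\ge1-r$. Moreover,

$$
x^\top\Theta x\le\|x\|_\infty^2\sum_i(1+r)\Theta_{ii}\le\frac{2p\|x\|_\infty^2}{\sigma_{\min}^2},\qquad
\frac{m\sqrt p}{\delta}\le C_{\rm D}R,\qquad R\ge\frac32 .
$$

The right side of (5) is therefore at most $\frac p{1-r}\log(C'R^2)$, where $C'=4C_{\rm D}^2(3+2\|x\|_\infty^2/\sigma_{\min}^2)$. As $3\log R\ge1$, condition (6) with $C_{x,\Theta,\mathcal A}=2+3\log C'$ implies (5). Taking $\mathfrak b=\mathfrak t$ minimal gives $n=m\mathfrak t+1$, which has the stated order. $\blacksquare$

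## Appendix B Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix the schedule. Iterating (1) gives $X^{(n)}=\Phi_nX^{(0)}+V$, where $V$ is a centered Gaussian vector that depends only on the noise. If $X^{(0)}$ were drawn from $\pi$ independently of the noise, then $X^{(n)}$ would also have law $\pi$. Hence $\Sigma=\Phi_n\Sigma\Phi_n^\top+\operatorname{Cov}V$. $\blacksquare$

### B.2 Proof of Lemma 2

Since $r\le1$, no $M_i$ increases the maximum norm. By Lemma 1, given the schedule, the value written at each update is Gaussian with absolute mean at most $\|x\|_\infty$ and variance at most $\sigma_{\max}^2$. By (2) and the Gaussian tail bound, its absolute value exceeds $y$ with probability at most $2e^{-(c+2)L}$.

The start satisfies $\|x\|_\infty\le y$, and the expected number of updates by time $T_{\max}$ is at most $p^{c+1}$. A union bound given the schedule, followed by averaging, yields

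$$
\mathbb P[B_\delta^c]\le2p^{c+1}(\delta/p)^{c+2}\le\delta^2\le\delta/2.\qquad\blacksquare
$$

### B.3 Proof of Lemma 3

From (3), $\beta_{\min}\le1$ and $\sigma_{\min}\le\sigma_{\max}\le y$, we have

$$
\tau d\le\frac{\beta_{\min}}{256},\qquad 32a\le\gamma\beta_{\min}\sigma_{\min}^2\le\gamma y^2\le\frac1{256}. \tag{7}
$$

We also use $e^u\le1+2u$ and $(1+u)^{-1/2}\le1-u/4$, both valid on $[0,1]$.

Write $Z=\mathbf 1_{B^k}e^{\gamma sT_{ij}^k}$ and $U=U_{ij}^k$, and drop the index $k$ from the increments. Let $Q$ be the event that no vertex of $N(i)\setminus\{j\}$ is updated in the window, so that $\mathbb P[Q]\ge e^{-\tau d}\ge1-\tau d$. The events $U$ and $Q$ concern disjoint sets of clocks, and the schedule of the window is independent of $\mathcal F_{k-1}$. Hence, given $\mathcal F_{k-1}$,

$$
\mathbb P[U\cap Q^c]\le q\tau d,\qquad \tfrac78q\le\mathbb P[U\cap Q]\le q .
$$

Off $U$ we have $Z\le1$. On $U\cap Q^c$ we have $Z\le e^{4\gamma y^2}\le1+8\gamma y^2$.

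Now condition on $\mathcal F_{k-1}$ and on a schedule of the window that lies in $U\cap Q$. Write $\mathbb E'$ for the resulting expectation. Let $\epsilon$ and $\epsilon'$ be the noises of the last updates of $i$ in $W_1$ and in $W_4$. No neighbor of $i$ other than possibly $j$ moves in the window, and $j$ moves only in $W_3$. Therefore

$$
\Delta_i=\beta_{ij}\Delta_j+\eta,\qquad\eta=\epsilon'-\epsilon\sim\mathcal N(0,2/\Theta_{ii}).
$$

The value containing $\epsilon$ is overwritten in $W_2$ before any neighbor of $i$ is updated, and an update of $i$ does not read coordinate $i$. So $\epsilon$ affects no later value. The noise $\epsilon'$ arrives after $W_3$. Thus $\Delta_j$ is an affine function of the other noises in the window, and it is independent of $\eta$. It is Gaussian with variance at least $\sigma_{\min}^2$, because the noise of the last update of $j$ enters with coefficient one.

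Integrating out $\eta$ multiplies $e^{\gamma s\beta_{ij}\Delta_j^2}$ by $e^{\gamma^2\Delta_j^2/\Theta_{ii}}$. Since $\gamma/\Theta_{ii}\le\tau d$, we get

$$
\mathbb E'Z\le\mathbb E'\Big[\mathbf 1_{\{|\Delta_j|\le2y\}}\exp\big(\gamma(s\beta_{ij}+\tau d)\Delta_j^2\big)\Big]. \tag{8}
$$

**Case 1: $\{i,j\}\in E$.** Here $s\beta_{ij}+\tau d\le-\beta_{\min}/2$. For $g\sim\mathcal N(\mu,v)$ and $u\ge0$,

$$
\mathbb E\,e^{-ug^2/2}=(1+uv)^{-1/2}e^{-u\mu^2/(2+2uv)}\le(1+uv)^{-1/2}.
$$

With (7) and (8), this gives $\mathbb E'Z\le(1+\gamma\beta_{\min}\sigma_{\min}^2)^{-1/2}\le(1+32a)^{-1/2}\le1-8a$. Averaging over the schedule of the window,

$$
\mathbb E[Z\mid\mathcal F_{k-1}]\le1+q\tau d\cdot8\gamma y^2-\tfrac78q\cdot8a=1-6qa .
$$

**Case 2: $\{i,j\}\notin E$.** Here $\beta_{ij}=0$, so (8) gives $\mathbb E'Z\le e^{4\gamma y^2\tau d}=e^{a/2}\le1+a$. Hence

$$
\mathbb E[Z\mid\mathcal F_{k-1}]\le1+q\tau d\cdot8\gamma y^2+qa=1+2qa.\qquad\blacksquare
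$$

### B.4 Proof of Lemma 4

Put $z=\Theta^{1/2}x$ and $A=\Theta^{1/2}\Phi_n\Theta^{-1/2}$. The map $w\mapsto\Theta^{1/2}w$ preserves total variation and sends $\pi$ to $\mathcal N(0,I)$. By Lemma 1, it sends the law of $X^{(n)}$ given the schedule to $\nu_A=\mathcal N(Az,I-AA^\top)$.

*The matrix $A$ is small.* The vectors $u_i=\Theta^{1/2}e_i/\sqrt{\Theta_{ii}}$ have unit length, and $\Theta^{1/2}M_i\Theta^{-1/2}=I-u_iu_i^\top$. So $A$ is a product of $n$ independent orthogonal projections, each chosen uniformly from these $p$. Since $\sum_iu_iu_i^\top=\Theta^{1/2}D^{-1}\Theta^{1/2}\succeq\lambda I$, every vector $v$ satisfies

$$
\frac1p\sum_i|(I-u_iu_i^\top)v|^2=|v|^2-\frac1p\sum_i(u_i^\top v)^2\le e^{-\lambda/p}|v|^2 .
$$

Iterating gives $\mathbb E|Av|^2\le e^{-\lambda n/p}|v|^2$. Taking $v=z$ and $v=e_1,\dots,e_p$, we obtain

$$
\mathbb E\big[|Az|^2+2\|A\|_F^2\big]\le(x^\top\Theta x+2p)\,e^{-\lambda n/p}. \tag{9}
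$$

*A small $A$ gives a small distance.* For every schedule,

$$
\|\nu_A-\mathcal N(0,I)\|_{\rm TV}^2\le|Az|^2+2\|A\|_F^2 . \tag{10}
$$

This is trivial if $\|A\|_F^2>1/2$. Otherwise the eigenvalues $h_1,\dots,h_p$ of $AA^\top$ lie in $[0,1/2]$, where $-\log(1-h)\le2h$. The formula for Gaussian relative entropy then gives

$$
2D_{\rm KL}\big(\nu_A\,\|\,\mathcal N(0,I)\big)=|Az|^2+\sum_{\ell=1}^p\big(-h_\ell-\log(1-h_\ell)\big)\le|Az|^2+\|A\|_F^2,
$$

and (10) follows from Pinsker's inequality.

Finally, $K^n(x,\cdot)$ is the average of the conditional laws over the schedule. Convexity of total variation, Jensen's inequality, (10) and (9) give

$$
\|K^n(x,\cdot)-\pi\|_{\rm TV}^2\le\mathbb E\,\|\nu_A-\mathcal N(0,I)\|_{\rm TV}^2\le(x^\top\Theta x+2p)\,e^{-\lambda n/p}.\qquad\blacksquare
$$
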